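# The price of an arbitrary pairing in two-sample tests under the strongly spiked eigenvalue model

Claude

*Autonomous unpublished manuscript*

**Abstract** Two high-dimensional mean vectors can be compared by pairing the observations and applying a one-sample test to the differences. We ask how much power such a test must give up if its size is to be controlled for every pairing. We treat two Gaussian samples of size $n$ in dimension $p\ge n$, with at most a fixed number $k$ of strongly spiked eigenvalues. Power is evaluated for a pairing independent of the data and for mean differences orthogonal to the spikes. We show that sorting both samples by a latent factor can make a strong spike indistinguishable from a difference of means. For $k=1$, the detectable squared distance grows by a factor of order $\log n$, and we find the exact limit of the maximin power in terms of Kolmogorov's distribution. For $k\ge2$, the factor is of order $\log n\,\log\log n$. A new statistic, computed by convex programming, attains both bounds. For Bennett's transformation with a limiting ratio of sample sizes above one, the factor is at least a power of $n$.

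**Keywords** Behrens–Fisher problem · Extreme order statistics · Large $p$ small $n$ · Maximin power · Paired differences · Spiked model

## 1 Introduction

This paper concerns two-sample tests that see high-dimensional data only through paired differences. For $i=1,2$, let $x_{i1},\dots,x_{in}$ be independent samples from $N_p(\mu_i,\Sigma_i)$. Put $\mu=\mu_1-\mu_2$, $\Delta=\|\mu\|^2$ and $\Sigma=\Sigma_1+\Sigma_2$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $h_1,\dots,h_p$. The hypotheses are
$$H_0:\mu=0\quad\text{vs.}\quad H_1:\mu\ne0 .$$
An *arrangement* is a pair $\sigma=(\sigma_1,\sigma_2)$ of permutations of $\{1,\dots,n\}$. It gives the data matrix
$$X^\sigma=[x_1,\dots,x_n],\qquad x_l=x_{1\sigma_1(l)}-x_{2\sigma_2(l)}. \tag{1}$$
When $\sigma$ is independent of the data, the columns are i.i.d. $N_p(\mu,\Sigma)$, and any one-sample test can be applied.

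This reduction goes back to Scheffé (1943) and Bennett (1951). Nishiyama et al. (2013) used it in high dimensions. Ishii et al. (2019, Sect. 4) used it under the strongly spiked eigenvalue (SSE) model of Aoshima and Yata (2018), in which $\lambda_1^2/\mathrm{tr}(\Sigma^2)$ stays away from zero. With $k$ strong spikes, let
$$A=I_p-\sum_{j\le k}h_jh_j^T,\qquad \Sigma_*=A\Sigma A,\qquad \Psi=\mathrm{tr}(\Sigma_*^2),\qquad K=2\Psi/n^2 .$$
Their test estimates the spikes from the differences and removes them. Under their conditions, it is consistent against $\mu=A\mu$ as soon as
$$\Delta/K^{1/2}\to\infty. \tag{2}$$
Recently, Wang (2026b) combined the same reduction with a rotation test. This attains the local maximin power for known covariance matrices, with no upper bound on the spikes.

These results require an arrangement that carries no information about the data. Scheffé (1970) himself regarded the dependence on the order as a practical defect. For a related test, Wang (2026a) combines several orders fixed in advance. If the two samples are at hand, one can shuffle them. This is impossible when only the differences are available, as when two-colour microarray data are reported as log-ratios and similar subjects were put on the same array. We therefore ask what can be concluded from the differences when nothing is known about the pairing. To our knowledge, this has not been studied.

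The SSE model makes the question delicate. Suppose that the populations share one factor and that both samples are sorted by it. The mean of the differences does not change. However, the sum of squares of the differenced factor scores falls from order $n$ to order $\log\log n$; see Bobkov and Ledoux (2019). Thus the spike remains in the sample mean and almost disappears from the sample covariance matrix.

We show that this limits *every* test based on (1). What finally exposes the spike is that the extreme scores of the two samples cannot be matched closely. Under the assumptions of Sect. 2.1, a test that is valid for all arrangements needs the following separation in place of (2).

| Strong spikes | Sample sizes | Required $\Delta/K^{1/2}$ |
|---|---|---|
| at most one | equal | $c_\alpha\log n$, with $c_\alpha$ explicit and sharp |
| at most $k$, $k\ge2$ | equal | exact order $\log n\,\log\log n$ |
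| at most $k$, $k\ge1$ | ratio $\to\kappa>1$ | more than $n^a$ for all $a<\min\{1-\kappa^{-2},3/4\}$ |

Section 2 gives the new test. Section 3 gives the lower bounds and the maximin power. Section 4 treats unequal sample sizes. Auxiliary results are in Appendix 1, and the main proofs are in Appendix 2.

## 2 A test that is valid for every arrangement

### 2.1 Assumptions

We write $L=\log n$. The integer $k\ge1$ and the level $\alpha\in(0,1)$ are fixed, and $n\to\infty$ with $p\ge n$. We assume:

**(C-i)** The samples are Gaussian, $\Psi>0$ and $\lambda_{k+1}\le\Psi^{1/2}/L^2$.

There is no condition on $\lambda_1,\dots,\lambda_k$, so $k$ is only an upper bound on the number of strong spikes. The matrices $\Sigma_1$ and $\Sigma_2$ may differ. For alternatives we also assume:

**(C-ii)** $A\mu=\mu$ for some choice of the eigenvectors.

For a test $\varphi$, that is, a measurable map from $p\times n$ matrices to $[0,1]$, let
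$$\mathrm{Size}_k(\varphi)=\sup E\Big\{\max_\sigma\varphi(X^\sigma)\Big\},\qquad \mathrm{Power}_k(\varphi,\rho)=\inf E\{\varphi(X^{\rm id})\}.$$
The supremum is over $H_0$ and (C-i). The infimum is over (C-i), (C-ii) and $\Delta\ge\rho K^{1/2}$. Note that $\mathrm{Size}_k$ covers every way of choosing $\sigma$ from the data or from unrecorded variables.

### 2.2 Test statistic

For a data matrix $X$, let $y=X1_n/n^{1/2}$ and $D=XP_n$, where $P_n=I_n-1_n1_n^T/n$. Let $g_1\ge\dots\ge g_{n-1}$ be the $n-1$ largest eigenvalues of $D^TD$. We estimate $t=\mathrm{tr}(\Sigma_*)$ and $\Psi$ by
$$\hat t=\frac{1}{n-1-k}\sum_{j>k}g_j,\qquad \hat\Psi=\frac1{n^2}\sum_{j>k}(g_j-\hat t)^2 .$$
Here $\hat t$ is the noise level of the noise-reduction method of Yata and Aoshima (2012). Up to its divisor, $\hat\Psi$ is the estimator used by Wang (2026b). For $\beta\in\mathbb R^n$, put
$$T(\beta)=y^T(y-D\beta)-\hat t,\qquad r(\beta)=D^T(y-D\beta)+\hat t\beta .$$
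The vector $y-D\beta$ is a reweighted mean of the differences. A particular $\beta$, built from the first $k$ eigenvectors of $D^TD$, gives statistic (4) of Wang (2026b).

We instead allow every small reweighting along which no single pair is an outlier. Let $\mathcal B$ be the set of $\beta$ such that
$$1_n^T\beta=0,\qquad \|\beta\|^2\le\frac{L^{1/2}}n,\qquad \|r(\beta)\|_\infty\le\hat\Psi^{1/2}\{(2L)^{1/2}+L^{1/3}\}+\frac{T(\beta)}L. \tag{3}$$
The order-robust statistic is
$$T_{OR}(X)=\max_{\beta\in\mathcal B}\frac{T(\beta)}{(2\hat\Psi)^{1/2}},$$
with $T_{OR}=-\infty$ if $\mathcal B$ is empty. Since $T$ and $r$ are affine, this is a convex program. The last constraint in (3) resembles that of the Dantzig selector (Candès and Tao 2007).

### 2.3 Asymptotic size and power

With $Z\sim N(0,1)$, define for $x,c>0$
$$\vartheta(x)=\sum_{m=-\infty}^{\infty}(-1)^me^{-m^2x},\qquad \Pi(c)=\sup_{\ell>0}E\Big[\vartheta\Big(\frac2{\ell|Z|}\Big)^2\,1\{\ell Z^2>c\}\Big].$$
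Note that $\vartheta(x)$ is Kolmogorov's distribution function at $(x/2)^{1/2}$. The function $\Pi$ is nonincreasing, and it is continuous because $\log Z^2$ has a bounded density. Taking $\ell=c^{1/2}$ gives $\Pi(0+)=1$, and $\Pi(c)\le E\{\vartheta(2|Z|/c)^2\}$ gives $\Pi(\infty)=0$. Let
$$c_\alpha=\min\{c:\Pi(c)\le\alpha\}.$$

**Theorem 1** *Assume (C-i) and $H_0$. The following hold uniformly in $(\Sigma_1,\Sigma_2)$.*

*(i) $\max_\sigma T_{OR}(X^\sigma)\le O_P(L\log L)$.*

*(ii) If $k=1$, then $P\{\max_\sigma T_{OR}(X^\sigma)>cL\}\le\Pi(c)+o(1)$ for each $c>0$.*

**Theorem 2** *Assume (C-i), (C-ii) and $\Delta/K^{1/2}\ge cL$ for a fixed $c>0$. Then, uniformly,*
$$T_{OR}(X^{\rm id})\ge\{1+o_P(1)\}\Delta/K^{1/2}.$$

Thus, for $k=1$, one rejects $H_0$ when $T_{OR}>c_\alpha L$. For $k\ge2$, one rejects when $T_{OR}>CL\log L$, where $C$ depends only on $k$ and $\alpha$.

**Remark 1** For $k=0$, $T(0)/n$ is the statistic of Bai and Saranadasa (1996). Lemma 1 in Appendix 1 shows that a critical value of order $L^{1/2}$ for $T(0)/(2\hat\Psi)^{1/2}$ is then valid for all arrangements. The larger factors are therefore due to the spikes.

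## 3 Optimality

### 3.1 Hiding a strong spike

Consider the null model
$$x_{ij}=(\lambda^{1/2}z_{ij}h+w_{ij})/2^{1/2}, \tag{4}$$
where $z_{ij}\sim N(0,1)$, $w_{ij}\sim N_p(0,I_p)$ and $h\sim N_p(0,p^{-1/2}I_p)$ are independent. Given $h$, we have $\Sigma=I_p+\lambda hh^T$, with a spike of size about $\lambda p^{1/2}$.

The *sorted arrangement* pairs the observations whose scores $z_{ij}$ have the same rank, and lists the pairs in uniformly random order. Let $z_{i(1)}\ge\dots\ge z_{i(n)}$ be the ordered scores. Put
$$d_j=z_{1(j)}-z_{2(j)},\qquad Z=(n/2)^{1/2}\bar d,\qquad f_j=(d_j-\bar d)/2^{1/2}.$$
Then $Z\sim N(0,1)$. It is independent of $f$, which depends only on the centred scores.

For given $Z$, let $Q_Z$ be the law of $n$ i.i.d. $N_p(\mu,I_p)$ columns with $\mu=(\lambda/n)^{1/2}Zh$, averaged over $h$. This is a mixture of alternatives with
$$\Delta/K^{1/2}=\{1+o_P(1)\}\lambda Z^2/2^{1/2}. \tag{5}$$

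**Proposition 1** *Let $L^{4/5}\le\lambda\le L^{3/2}$ and fix $\delta\in(0,1)$. There is an event $\mathcal R$, determined by the scores, with $P(\mathcal R)=1-O(L^{-1/2})$ and the following property. Uniformly on*
$$\mathcal E=\mathcal R\cap\big\{\delta\le|Z|\le1/\delta,\ \ \lambda|Z|\,\|f\|_\infty\le(1-\delta)(2L)^{1/2}\big\},$$
*the conditional law of $X^\sigma$ given the scores, for the sorted arrangement in (4), is within $o(1)$ of $Q_Z$ in total variation.*

**Corollary 1** *There are Gaussian null models with $\Sigma_1=\Sigma_2$, $\lambda_1\sim p^{1/2}L$, $\lambda_2\sim p^{1/2}L^{4/5}$ and $\lambda_3=\dots=\lambda_p=1$ for which the following holds. Under the arrangement sorted by the second factor, procedure (9) of Ishii et al. (2019), with their estimate of the number of spikes, rejects with probability tending to one.*

These models meet all the distributional and eigenvalue assumptions of that procedure. Only the independence of the arrangement fails.

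### 3.2 Maximin power

Let
$$\mathcal P_k(\rho)=\sup\{\mathrm{Power}_k(\varphi,\rho):\mathrm{Size}_k(\varphi)\le\alpha\},$$
where $\varphi$ ranges over all tests.

**Theorem 3** *(i) For each $c>0$,*
$$\mathcal P_1(c\log n)\to\min\{1,\ \alpha/\Pi(c)\}.$$
*In particular, the limit is one if and only if $c\ge c_\alpha$.*

*(ii) Let $k\ge2$. If $\rho=o(\log n\,\log\log n)$, then $\mathcal P_k(\rho)\to\alpha$. If $\rho\ge C\log n\,\log\log n$ for a large enough $C=C(k,\alpha)$, then $\mathcal P_k(\rho)\to1$.*

**Remark 2** The lower bound in (i) uses only the sorted arrangement. For $k=1$, protection against every pairing thus costs asymptotically no more than protection against sorting by a factor. With two factors, one may choose which linear combination to sort by. Among a power of $\log n$ nearly independent choices, one has unusually well matched extremes. This gives the extra $\log\log n$.

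**Remark 3** We have not determined the sharp constant in (ii). The rates rely on the Gaussian tails of the factor scores. Our error bounds decay only logarithmically, so the critical values are not a finite-sample calibration.

## 4 Samples of unequal sizes

Let the second sample have size $n_2>n$, and let $\sigma_2$ permute $\{1,\dots,n_2\}$. Bennett's transformation, which is (16) of Ishii et al. (2019) for two samples, replaces (1) by
$$x_l=x_{1\sigma_1(l)}-\bar x_2-\Big(\frac n{n_2}\Big)^{1/2}\Big(x_{2\sigma_2(l)}-\frac1n\sum_{j\le n}x_{2\sigma_2(j)}\Big),\qquad l=1,\dots,n. \tag{6}$$
For fixed $\sigma$, these are i.i.d. $N_p(\mu,\Sigma)$ with $\Sigma=\Sigma_1+(n/n_2)\Sigma_2$. Define $\mathcal P_k$ as before, using (6) and this $\Sigma$.

**Theorem 4** *Let $k\ge1$ and $n_2/n\to\kappa\in(1,\infty)$. If $0<a<\min\{1-\kappa^{-2},3/4\}$, then $\mathcal P_k(n^a)\to\alpha$.*

The spare observations provide close partners even for the extreme scores. Theorem 4 is a lower bound only, and we do not claim that its exponent is sharp.

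## Appendix 1

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $C,c'$ for positive constants. Gaussian concentration, the Hanson–Wright inequality and nets are used as in Vershynin (2018).

### Bounds that hold for all arrangements

In this subsection and in the proofs of Theorems 1 and 2, we rescale so that $\Psi=1$. Stochastic orders are uniform over (C-i) and apply to the maximum over $\sigma$.

The vector $y\sim N_p(n^{1/2}\mu,\Sigma)$ does not depend on $\sigma$ and is independent of the centred samples. We may therefore write $x_{ij}-\bar x_i=x'_{ij}-\bar x'_i$, where the $x'_{ij}\sim N_p(0,\Sigma_i)$ are independent of each other and of $y$. With $H_k=[h_1,\dots,h_k]$ and $\Lambda_k=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$, put
$$F=H_k^TD,\quad \eta=H_k^Ty,\quad e=D^TAy,\quad W=D^TAD-tP_n,\quad \nu=\|\Sigma_*^{1/2}y\|.$$

**Lemma 1** *Assume (C-i), allowing $k=0$. Then:*

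*(a) The largest Euclidean norm of a row of $W$ is $O_P(n^{1/2})$.*

*(b) $\hat t=t+O_P(L^{1/2})$ and $\hat\Psi=1+O_P(1/L)$.*

*(c) $\|e\|=O_P(\nu n^{1/2})$ and $\|e\|_\infty=O_P(\nu L^{1/2})$. For $\sigma={\rm id}$, $P\{\|e\|_\infty\le\nu(2L)^{1/2}\}\to1$.*

*Proof.* Let $E_i=A[x'_{i1},\dots,x'_{in}]$ and $W_{ii'}=E_i^TE_{i'}-E(E_i^TE_{i'})$. For every $\sigma$, $W$ is a signed sum of the four matrices $P_nW_{ii'}P_n$ with permuted rows and columns. Since $A\Sigma_iA\preceq\Sigma_*$, the Hanson–Wright inequality gives
$$P\{|u^TW_{ii'}u'|>C(x^{1/2}+x/L^2)\}\le2e^{-x}\quad\text{for }\|u\|,\|u'\|\le1 .$$
Union bounds over a net and over the entries yield
$$\|W\|=O_P(n/L^2),\qquad \max_{l,m}|W_{lm}|=O_P(L^{1/2}), \tag{7}$$
and the same bounds for each $W_{ii'}$.

Given $x'_{ij}$, the off-diagonal entries in row $j$ of $W_{ii'}$ are independent centred normals with variance at most $\|\Sigma_*^{1/2}x'_{ij}\|^2$. By Gaussian concentration, all these variances are at most 2 with probability tending to one. A chi-squared tail bound gives (a), because centring at most doubles the largest row norm.

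Let $\omega_1\ge\dots\ge\omega_{n-1}$ be the eigenvalues of $W$ on $1_n^\perp$. Since $D^TD=tP_n+W+F^TF$, we have $\omega_j\le g_j-t\le\omega_{j-k}$ for $j>k$. Applying this to the monotone functions $x$, $x_+^2$ and $x_-^2$ gives
$$\sum_{j>k}(g_j-t)=\mathrm{tr}(W)+O(\|W\|),\qquad \sum_{j>k}(g_j-t)^2=\|W\|_F^2+O(\|W\|^2).$$
By (7), part (b) follows once we show that $\|W\|_F=n+O_P(n/L)$.

For fixed $\sigma$, $\|W\|_F$ is distributed as $\|N^T\Sigma_*N-tI\|_F$, where $N$ is a standard Gaussian $p\times(n-1)$ matrix. The set $\{\|\Sigma_*N\|\le C(nL)^{1/2}/L^2\}$ has probability at least $1-e^{-3nL}$. On it, this function of $N$ is Lipschitz with constant $2C(nL)^{1/2}/L^2$. Extend it to a globally Lipschitz function and apply Gaussian concentration. Then $\|W\|_F$ is within $O(n/L)$ of a constant, except with probability $3e^{-3nL}$. That constant is $n+O(n/L)$, because $E\|W\|_F^2=n(n-1)$ and $E\|W\|_F^4=O(n^4)$. There are at most $e^{2nL}$ arrangements, so (b) follows.

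Given $y$, the variables $y^TA(x'_{ij}-\bar x'_i)$ are centred normal with variance at most $\nu^2$. So are the $e_l$ when $\sigma={\rm id}$. Each $e_l$ is a difference of two of the former variables, and $n\bar\Phi\{(2L)^{1/2}\}\to0$. This gives (c). ∎

**Lemma 2** *Assume (C-i). There is $c_0=c_0(k)>0$ such that, with probability tending to one,*
$$\|F^T\zeta\|_\infty\ge\frac{c_0\|\Lambda_k^{1/2}\zeta\|}{L^{1/2}\log L}\quad\text{for all }\zeta\in\mathbb R^k\text{ and all }\sigma .$$

*Proof.* Let $\xi_{ij}=\Lambda_k^{-1/2}H_k^Tx'_{ij}$, and fix a unit vector $v$. The variances of $v^T\xi_{1j}$ and $v^T\xi_{2j}$ sum to one. Say the first is at least $1/2$, and condition on the second sample. Let $J=\lceil8k\log L\rceil$ and $\varepsilon=1/(16JL^{1/2})$.

Suppose that some $\sigma$ has $|v^T(\xi_{1\sigma_1(l)}-\xi_{2\sigma_2(l)})|\le\varepsilon/2^{1/2}$ for all $l$. The order statistics of the two samples then differ by at most the same amount. Hence each of the $J$ largest standardized values of the first sample lies in a given interval of length $2\varepsilon$.

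Define $w$ by $n\bar\Phi(w)=2J$. The $J$th largest value is below $w$ with probability at most $e^{-J/4}$. Above $w$, the joint density of the $J$ largest values is at most $\{n\phi(w)\}^J\le(4JL^{1/2})^J$. So the supposed event has probability at most
$$e^{-J/4}+2^{-J}\le2L^{-2k}.$$
Take a union bound over an $L^{-2}$-net of the unit sphere, which has $O(L^{2k-2})$ points. Passing from the net to the sphere costs $O_P(L^{-3/2})$, and centring costs $O_P(n^{-1/2})$. Both are $o_P(\varepsilon)$. ∎

### Matching the extremes

Let $\Gamma_1<\Gamma_2<\cdots$ and $\Gamma_1'<\Gamma_2'<\cdots$ be independent unit-rate Poisson processes on $(0,\infty)$. The next formula may well be known. Our proof uses the method of images, as in Doob (1949).

**Lemma 3** *For $x>0$, $P\{\sup_j|\log(\Gamma_j/\Gamma_j')|\le x\}=\vartheta(x)$.*

*Proof.* Let $r=e^x$, let $\tau$ be the first time that $(\Gamma_j,\Gamma'_j)$ leaves the wedge $\{(s,s'):s\le rs',\ s'\le rs\}$, and put
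$$M(s,s')=\sum_{m\in\mathbb Z}(-1)^mr^{-m^2}\exp\{(1-r^m)s+(1-r^{-m})s'\}.$$
Along $(\Gamma_j,\Gamma_j')$, each exponential is a positive martingale with mean one. Hence $M$ is a martingale that starts at $M(0,0)=\vartheta(x)$.

Given an exit at time $j$ through $s>rs'$, and given $\Gamma'_j=s'$, the overshoot $\Gamma_j-rs'$ is standard exponential. The conditional mean of $M$ is then
$$\sum_m(-1)^mr^{-m^2-m}\exp\{(1+r-r^{m+1}-r^{-m})s'\}=0,$$
since the terms $m$ and $-1-m$ cancel. The other side is symmetric. Therefore $\vartheta(x)=E\{M(\Gamma_j,\Gamma_j');\tau>j\}$ for every $j$.

In the wedge, every exponential is at most one. For $m\ne0$, it tends to zero by the law of large numbers. Dominated convergence gives $\vartheta(x)=P(\tau=\infty)$. ∎

Jacobi's identity $\vartheta(x)=2(\pi/x)^{1/2}\sum_{m\ge0}e^{-\pi^2(2m+1)^2/(4x)}$ gives
$$\vartheta(x)^2\ge e^{-5/x}\quad\text{for }0<x\le1. \tag{8}$$

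We now return to the scores in (4). With $j^*=\min\{j,n+1-j\}$, let $\mathcal R$ be the event
$$\sum_jd_j^2\le L,\qquad \sum_{j^*\le L^{14}}d_j^2\le L^{-1/4},\qquad \max_{j^*>L^{14}}d_j^2\le L^{-7},\qquad \max_{j^*>L}|d_j|\le L^{-5/8}.$$
Let $J_0=\lceil L\rceil$ and define $w_0$ by $n\bar\Phi(w_0)=2J_0$, so that $w_0\sim(2L)^{1/2}$. Let $\mathcal G(x)$ be the event that
$$\min_iz_{i(J_0)}>w_0\quad\text{and}\quad\max_{j\le J_0}\big|\log\{\bar\Phi(z_{1(j)})/\bar\Phi(z_{2(j)})\}\big|\le x$$
hold both for the scores and for their negatives. It depends only on the scores outside $[-w_0,w_0]$.

**Lemma 4** *We have $P(\mathcal R)=1-O(L^{-1/2})$, and $P\{\mathcal G(x)\}\ge\vartheta(x)^2-o(1/L)$ uniformly in $x$. If $x\ge1/\log L$, then on $\mathcal R\cap\mathcal G(x)\cap\{|Z|\le L\}$,*
$$\|f\|_\infty\le\{1+o(1)\}\,x/(2L^{1/2}).$$

*Proof.* We bound the variances by log-concavity, as in Bobkov and Ledoux (2019). For $j\le(n+1)/2$, the density of $z_{i(j)}$ is log-concave. At $z=\bar\Phi^{-1}(j/n)$ it equals
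$$nP\{\mathrm{Bin}(n,j/n)=j\}\phi(z)\ge c'\{j\log(2n/j)\}^{1/2}.$$
A log-concave law whose density has maximum $m$ has variance at most $m^{-2}$ and fourth central moment at most $Cm^{-4}$. Hence
$$Ed_j^2\le\frac C{j^*\log(2n/j^*)},\qquad Ed_j^4\le\frac C{\{j^*\log(2n/j^*)\}^2}.$$
The two sums in $\mathcal R$ have means $O(\log L)$ and $O(L^{-1}\log L)$. Also, $\sum_{j^*>J}Ed_j^4=O(J^{-1}L^{-2})$ for $J=L$ and $J=L^{14}$. Markov's inequality gives the first claim.

The four point sets $\{n\bar\Phi(\pm z_{ij})\}_j\cap[0,2J_0]$ are jointly within $O(J_0^2/n)$ of independent unit-rate Poisson processes in total variation. Since $P(\Gamma_{J_0}>2J_0)\le e^{-J_0/4}$, Lemma 3 gives the second claim.

Finally, $-\log\bar\Phi$ has slope at least $w_0$ above $w_0$. Thus $|d_j|\le x/w_0$ for $j^*\le J_0$ on $\mathcal G(x)$. The other $d_j$, and $\bar d$, are $O(L^{-5/8})=o(x/L^{1/2})$. ∎

### An indistinguishability lemma

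The threshold $2L$ below is the familiar one for detecting very sparse normal means (Ingster 1997; Donoho and Jin 2004).

**Lemma 5** *Fix $\delta\in(0,1)$. Let $m\in\mathbb R$, let $u\in\mathbb R^n$ with $1_n^Tu=0$, and put $B=m^2+\|u\|^2$. Suppose that $B\|u\|^2\le n^{1/2}/L^2$. Suppose also that there is a set $S$ with $|S|\le2L^{14}$ such that*

*(a) $Bu_j^2\le L^{-2}$ for $j\notin S$;*

*(b) $u_j^4\le L^{1/2}$ and $(m^2+\|u_S\|^2)u_j^2\le2(1-\delta)L$ for $j\in S$.*

*Let $h\sim N_p(0,p^{-1/2}I_p)$, a standard Gaussian $p\times n$ matrix $N$ and a uniform permutation $\tau$ be independent. Then the laws of*
$$h(mn^{-1/2}1_n+u_\tau)^T+N\qquad\text{and}\qquad mn^{-1/2}h1_n^T+N$$
*are within $o(1)$ in total variation, uniformly in $(m,u,S)$.*

*Proof.* It suffices to compare $(mh+w,\ hu_\tau^T+N)$ with $(mh+w,\ N)$, where $w\sim N_p(0,I_p)$ is independent. Indeed, the map $(y,Y)\mapsto n^{-1/2}y1_n^T+YP_n$ then produces the two matrices.

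Suppose that we observe multiples of $h$ in independent standard noise, with squared coefficients summing to $B_0$. The posterior of $h$ is $N_p(\bar h,vI_p)$, where $v=(p^{1/2}+B_0)^{-1}\le p^{-1/2}$. Moreover, $\|\bar h\|^2$ is stochastically at most $B_0\chi^2_p/p$. Hence
$$\|\bar h\|^2\le(1+\delta)B_0\quad\text{except with probability }e^{-c'p}. \tag{9}$$

*Step 1: setting the entries outside $S$ to zero.* Condition on $mh+w$, on the positions of the entries in $S$, and on the corresponding columns. Then $B_0\le B$. Let $u'$ consist of the other $n'=n-|S|$ entries, and let $R$ be the inner product of two independent random permutations of $u'$.

With $h,h'$ independent posterior draws, the likelihood ratio of the remaining columns against pure noise has second moment
$$E\exp(R\,h^Th')=E\Big[(1-v^2R^2)^{-p/2}\exp\Big\{\frac{R\|\bar h\|^2}{1-vR}\Big\}\Big]\le Ee^{5B|R|}.$$
Here we used (9), $|R|\le\|u\|^2\le B$ and $v|R|\le p^{-1/4}$.

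The coordinates of a randomly permuted vector are negatively associated (Joag-Dev and Proschan 1983). Separate the positive and negative $u'_j$ by the Cauchy–Schwarz inequality, and apply negative association to each part. For $\theta=\pm BL$, this gives
$$Ee^{\theta R}\le\prod_j\Big(\frac1{n'}\sum_le^{2\theta u'_ju'_l}\Big)^{1/2}\le\exp\Big\{\frac{|\theta|(\sum_ju'_j)^2+2\theta^2\|u\|^4}{n'}\Big\}=1+o(1).$$
We used (a), the bound $e^x\le1+x+x^2$ for $|x|\le1$, and $(\sum_ju'_j)^2\le|S|\,\|u\|^2$. Thus $Ee^{BL|R|}\le3$ eventually, and $Ee^{5B|R|}\le3^{5/L}\to1$. So this step costs $o(1)$ in total variation.

*Step 2: setting the entries in $S$ to zero, one at a time.* To remove $u_j$, condition on $mh+w$ and on the positions and columns of the other nonzero entries. Now $B_0\le m^2+\|u_S\|^2$. Under pure noise, the likelihood ratio is the average $\bar U$ of at least $n/2$ i.i.d. copies of $U$, the density ratio of $N_p\{u_j\bar h,(1+s)I_p\}$ to $N_p(0,I_p)$, where $s=u_j^2v$. With $\varepsilon=\delta^2$,
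$$EU^{1+\varepsilon}=(1+s)^{-p\varepsilon/2}(1-\varepsilon s)^{-p/2}\exp\Big\{\frac{\varepsilon(1+\varepsilon)u_j^2\|\bar h\|^2}{2(1-\varepsilon s)}\Big\}\le n^{\varepsilon(1-\varepsilon^2)+o(1)}.$$
This holds because $ps^2\le L^{1/2}$ and $u_j^2\|\bar h\|^2\le2(1-\varepsilon)L$, by (b) and (9).

For independent centred $Y_l$ and $1\le q\le2$, von Bahr and Esseen (1965) proved that $E|\sum Y_l|^q\le2\sum E|Y_l|^q$. Hence $E|\bar U-1|^{1+\varepsilon}\le n^{-\varepsilon^3+o(1)}$. The total cost of the at most $2L^{14}$ removals is $o(1)$. ∎

## Appendix 2

For $\beta\perp1_n$, put $\zeta=\eta-F\beta$. Then
$$T(\beta)=\|Ay\|^2-\hat t+\eta^T\zeta-e^T\beta,\qquad r(\beta)=F^T\zeta+e-W\beta+(\hat t-t)\beta. \tag{10}$$
In the first two proofs, $Z$ denotes $\Lambda_k^{-1/2}\eta$. It is $N_k(0,I_k)$ under $H_0$ and under (C-ii).

### Proof of Theorem 1

Under $H_0$, $\|Ay\|^2=t+O_P(1)$ and $\nu=O_P(1)$. By (3), (10) and Lemma 1, uniformly in $\sigma$ and $\beta\in\mathcal B$,
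$$T(\beta)=\eta^T\zeta+O_P(L^{1/2}),\qquad \|F^T\zeta+e\|_\infty\le\{1+o_P(1)\}(2L)^{1/2}+T(\beta)/L. \tag{11}$$
Suppose that $T(\beta)\ge0$. Since $\eta^T\zeta\le\|Z\|\,\|\Lambda_k^{1/2}\zeta\|$, Lemmas 1(c) and 2 give
$$T(\beta)\le O_P(L^{1/2}\log L)\{L^{1/2}+T(\beta)/L\}.$$
Hence $T(\beta)=O_P(L\log L)$, which proves (i). It follows that the term $T(\beta)/L$ in (11) is negligible, that $\|F^T\zeta\|_\infty=O_P(L^{1/2})$, and that
$$|\eta^T\zeta-\|\zeta\|^2|=|\zeta^TF\beta|\le n^{1/2}\|F^T\zeta\|_\infty\|\beta\|=O_P(L^{3/4}). \tag{12}$$

Now let $k=1$. Write $\lambda_1^{-1/2}h_1^Tx'_{ij}=s_iz_{ij}$, with standard normal $z_{ij}$, $s_i\ge0$ and $s_1^2+s_2^2=1$. Define $b$ by $n\bar\Phi(b)=1$, so that $b\sim(2L)^{1/2}$. For each fixed $J$, the vector $\{b(z_{i(j)}-b)\}_{j\le J}$ converges in law to $(-\log\Gamma_j)_{j\le J}$. The limits are independent for the two samples and the two tails (Leadbetter et al. 1983).

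It suffices to treat sequences of parameters along which
$$\ell_n=\lambda_1/(2^{1/2}L)\to\ell\in[0,\infty],\qquad 2^{1/2}b^2(s_1-s_2)\to\theta\in[-\infty,\infty].$$
Put $q_l=2^{1/2}b(s_1z_{1\sigma_1(l)}-s_2z_{2\sigma_2(l)})$. If $T_{OR}(X^\sigma)>cL$, then (11) and (12) give $\zeta=\{1+o_P(1)\}\eta$ at the maximizing $\beta$. Therefore, for all $l$,
$$\ell_nZ^2\ge c+o_P(1),\qquad \ell_n|Z|\,|q_l+o_P(1)|\le\{2+o_P(1)\}\Big\{1+\frac{|e_l|}{(2L)^{1/2}}\Big\}=O_P(1). \tag{13}$$

If $\ell=0$, the first inequality has probability $o(1)$. Next,
$$\max_l|q_l|\ge2^{1/2}b|s_1z_{1(1)}-s_2z_{2(1)}|.$$
The right side diverges if $|\theta|=\infty$. Otherwise it converges in law to $|\theta+\log(\Gamma_1'/\Gamma_1)|>0$. Hence (13) has probability $o(1)$ unless $0<\ell<\infty$ and $|\theta|<\infty$, which we now assume.

Fix $J$. By (13), $\max_l|q_l|=O_P(1)$. So the partners of the $J$ largest scores of either sample are among the $J'$ largest of the other, outside an event whose limiting probability vanishes as $J'\to\infty$. The same holds for the smallest scores.

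Given $y$, we can write $y^TAx'_{ij}=\gamma_iz_{ij}+\epsilon_{ij}$. The $\epsilon_{ij}$ are centred normal, independent of the scores, with variance at most $\nu^2$. The coefficient is
$$\gamma_i=y^TA\Sigma_ih_1/(h_1^T\Sigma_ih_1)^{1/2},\qquad E\gamma_i^2\le\|\Sigma_*\|\,\|A\Sigma_iA\|\le L^{-4}.$$
Thus $e_l=O_P(1)$ for all pairs formed from these finitely many extreme observations. For such pairs, (13) becomes $\ell|Z||q_l|\le2+o_P(1)$.

If the $j$ largest values in each sample have distinct partners within a given distance, then the two $j$th largest values are within that distance. Hence the upper limit of the rejection probability is at most
$$P\Big\{\ell Z^2\ge c,\ \ \ell|Z|\max_{j\le J}|\theta+\log(\Gamma_j'/\Gamma_j)|\le2\ \text{ for two independent copies of }(\Gamma,\Gamma')\Big\},$$
with $Z$ independent of the processes.

The vector $(\log\Gamma_j)_{j\le J}$ has the log-concave density $\exp(\sum_jv_j-e^{v_J})$ on $v_1<\dots<v_J$. So $\{\log(\Gamma'_j/\Gamma_j)\}_{j\le J}$ is symmetric and log-concave. By Anderson (1955), shifting such a vector cannot increase the probability of a symmetric convex set. We may therefore take $\theta=0$. Letting $J\to\infty$ and using Lemma 3 proves (ii). ∎

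### Proof of Theorem 2

Take $\sigma={\rm id}$ and $\beta_0=F^T(FF^T)^{-1}\eta$. Then $\beta_0\perp1_n$ and $\zeta=0$. The matrix $\Lambda_k^{-1/2}FF^T\Lambda_k^{-1/2}$ is standard Wishart with $n-1$ degrees of freedom, so $\|\beta_0\|^2=O_P(1/n)$. By (C-i) and (C-ii),
$$\|Ay\|^2=t+n\Delta+O_P\{1+(n\Delta)^{1/2}/L\},\qquad \nu\le1+O_P(L^{-2})+(n\Delta)^{1/2}/L .$$
Since $n\Delta\ge2^{1/2}cL$, (10) and Lemma 1 give $T(\beta_0)=\{1+o_P(1)\}n\Delta$ and
$$\|r(\beta_0)\|_\infty\le(2L)^{1/2}+(2n\Delta/L)^{1/2}+O_P(1)\le(2L)^{1/2}+\frac{n\Delta}{2L}+O_P(1).$$
Hence $\beta_0\in\mathcal B$ with probability tending to one. The result follows from $n\Delta/2^{1/2}=\Delta/K^{1/2}$. ∎

### Proofs of Proposition 1 and Corollary 1

The sorted arrangement is independent of $h$ and of the $w_{ij}$. Given the scores,
$$X^\sigma=\lambda^{1/2}h(Zn^{-1/2}1_n+f_\tau)^T+N .$$
Apply Lemma 5 with $m=\lambda^{1/2}Z$, $u=\lambda^{1/2}f$ and $S=\{j:j^*\le L^{14}\}$.

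On $\mathcal E$, for large $n$, we have $B\le L^3$, so $B\|u\|^2\le L^6\le n^{1/2}/L^2$. For $j\notin S$, $Bu_j^2=O(L^{3+3/2-7})$, which gives (a). For all $j$, $u_j^2\le2L/(\lambda\delta^2)=O(L^{1/5})$, and
$$(m^2+\|u_S\|^2)u_j^2\le\lambda^2\{Z^2+o(1)\}\|f\|_\infty^2\le2(1-\delta)L .$$
This gives (b). Together with Lemma 4, it proves Proposition 1.

For Corollary 1, take $\lambda=L^{4/5}$ and fix a unit vector $v$. Add an independent $N_p(0,p^{1/2}Lvv^T/2)$ term to each $x_{ij}$ in (4). By Lemma 4, $\lambda\|f\|_\infty=o_P(L^{1/2})$, so $P(\mathcal E)\to P(\delta\le|Z|\le1/\delta)$.

By Proposition 1, on $\mathcal E$ the differences are close in law to a mixture of i.i.d. $N_p(\mu,I_p+p^{1/2}Lvv^T)$ samples. For these models, $\lambda_1^2=o(n\Psi)$ and $\lambda_2^2/\Psi=O(1/n)$. In probability, $\|A\mu\|^2/\Delta\to1$ and $\Delta/K^{1/2}\to\infty$. Under these conditions, Propositions 6 and 7 and Corollary 2 of Ishii et al. (2019) state that their estimated number of spikes equals one, and that their test rejects, with probability tending to one.

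Letting $\delta\to0$, the null rejection probability averaged over $h$ tends to one. We may thus fix a sequence $h$ with $\|h\|^2\sim p^{1/2}$ and $v^Th=o(\|h\|)$ along which it tends to one. ∎

### Proof of Theorem 3

*Attainment.* For $k=1$ and $c_1<c$, take $\varphi=1\{T_{OR}>c_1L\}$ and multiply it by $\min\{1,\alpha/\mathrm{Size}_1(\varphi)\}$. Theorems 1 and 2 give
$$\liminf\mathcal P_1(cL)\ge\min\{1,\alpha/\Pi(c_1)\}.$$
Let $c_1\uparrow c$. The second claim in (ii) follows in the same way from Theorem 1(i). Also, $\mathcal P_k\ge\alpha$, by the constant test.

*The converse for $k=1$.* Use (4) with $\lambda=2^{1/2}\ell L$. Given $h$, this null model satisfies (C-i) for large $n$. The alternatives in $Q_Z$ satisfy (C-i) and (C-ii), because $\Sigma=I_p$. By Proposition 1 and (5), every test satisfies
$$\mathrm{Size}_1(\varphi)\ge P(\mathcal E,\ \ell Z^2>c+\delta)\,\mathrm{Power}_1(\varphi,cL)-o(1),$$
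where the $o(1)$ does not depend on $\varphi$.

Lemma 4 gives $\liminf P(2L^{1/2}\|f\|_\infty\le x)\ge\vartheta(x)^2$. Since $Z$ is independent of $f$, Fatou's lemma gives
$$\liminf P(\mathcal E,\ \ell Z^2>c+\delta)\ge E\Big[\vartheta\Big\{\frac{2(1-\delta)}{\ell|Z|}\Big\}^21\{\ell Z^2>c+\delta,\ \delta\le|Z|\le1/\delta\}\Big].$$
Let $\delta\to0$ and take the supremum over $\ell$. Then $\limsup\mathcal P_1(cL)\le\alpha/\Pi(c)$.

*The converse for $k\ge2$.* Fix $\delta<1/4$ and put $\lambda=2^{1/2}(\delta/40)L\log L$. Consider the null model
$$x_{ij}=\{\lambda^{1/2}(z_{ij}h+z'_{ij}h')+w_{ij}\}/2^{1/2},$$
where $h'$ and the $z'_{ij}$ are independent copies of $h$ and the $z_{ij}$. Let $m_0=\lfloor L^{1/4}\rfloor$ and $\omega\in\{L^{-1/4},2L^{-1/4},\dots,m_0L^{-1/4}\}$. Let $I_\omega$ be the indicator of $\mathcal G(40/\log L)$ for the scores
$$z^\omega_{ij}=z_{ij}\cos\omega+z'_{ij}\sin\omega .$$
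By Lemma 4 and (8), $q=EI_\omega\ge L^{-1/8}-o(1/L)$.

For $\omega\ne\omega'$, consider the four half-planes $\{\pm z^\omega>w_0\}$ and $\{\pm z^{\omega'}>w_0\}$. Their normals make angles of at least $L^{-1/4}$. Projecting on a bisector shows that any two intersect in a set of probability at most
$$\bar\Phi\{w_0\sec(L^{-1/4}/2)\}\le(2J_0/n)e^{-c'L^{1/2}}.$$
The sample points in their union are within $O(J_0^2/n)$ of a Poisson process in total variation. Such a process is independent on disjoint sets, and it has no point in the intersections except with probability $o(1/L)$. Hence $EI_\omega I_{\omega'}=q^2+o(1/L)$. Since $m_0q\to\infty$, the count $V=\sum_\omega I_\omega$ satisfies $V/(m_0q)\to1$ in mean square.

Choose $\omega$ uniformly among those with $I_\omega=1$, or arbitrarily if $V=0$. Use the arrangement sorted by $z^\omega$. We compare this with a planted law, a device familiar from Achlioptas and Coja-Oghlan (2008): first draw $\omega$ uniformly, then condition the scores on $I_\omega=1$. The two joint laws differ in total variation by at most $E|1-V/(m_0q)|=o(1)$. So we may work under the planted law.

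Rotate both $(z_{ij},z'_{ij})$ and $(h,h')$ through the angle $\omega$. This leaves the $x_{ij}$ and the law of $(h,h')$ unchanged. The model becomes (4), with scores conditioned on $\mathcal G(40/\log L)$, plus an independent Gaussian factor along $h'$ that plays no part in the arrangement.

Under this conditioning, $\mathcal R$ fails with probability $O(L^{-3/8})$. Also, $Z$ is still asymptotically $N(0,1)$. Indeed, the scores outside $[-w_0,w_0]$ contribute $o_P(1)$, and given them the others are i.i.d. symmetric truncated normals. For $|Z|\le1/\delta$, Lemma 4 gives on $\mathcal R$
$$\lambda|Z|\,\|f\|_\infty\le\{1/2+o(1)\}(2L)^{1/2}.$$
Hence $P(\mathcal E)\to P(\delta\le|Z|\le1/\delta)$.

By Proposition 1, on $\mathcal E$ the differences are close in law to a mixture of i.i.d. $N_p(\mu,I_p+\lambda h'h'^T)$ samples with $\mu=(\lambda/n)^{1/2}Zh$. Projecting $\mu$ orthogonally to $h'$ changes $n^{1/2}\mu$ by $O_P(\lambda^{1/2}p^{-1/4})=o_P(1)$. This is negligible in total variation, and it ensures (C-ii). By (5), $\Delta/K^{1/2}$ is of order $L\log L$, so it eventually exceeds $\rho$. Thus
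$$\mathrm{Size}_k(\varphi)\ge P(\delta\le|Z|\le1/\delta)\,\mathrm{Power}_k(\varphi,\rho)-o(1).$$
Letting $\delta\to0$ completes the proof. ∎

### Proof of Theorem 4

Choose $s$ and $a'$ with $1<s<\min\{\kappa,2\}$ and $a<a'<1-s^{-2}$. Put $\lambda=n^{a'}$. With $h$, $z_{ij}$ and $w_{ij}$ as in (4), take
$$x_{1j}=\lambda^{1/2}z_{1j}h+w_{1j}/2^{1/2},\qquad x_{2j}=(n_2/n)^{1/2}(\lambda^{1/2}sz_{2j}h+w_{2j}/2^{1/2}).$$
Divide the line into $\lfloor n/L^2\rfloor$ intervals of equal $N(0,s^2)$ probability. The $N(0,1)$ density is at most $s$ times the $N(0,s^2)$ density, and $s<\kappa$. By Chernoff's bound, with probability tending to one, every interval contains at least as many $sz_{2j}$ as $z_{1j}$. Give each $z_{1j}$ a distinct partner $sz_{2j'}$ in its own interval, and list the pairs in random order.

Then (6) becomes
$$X^\sigma=\lambda^{1/2}h(Z'n^{-1/2}1_n+f_\tau)^T+N .$$
Here $Z'=n^{1/2}\bar z_1-sn_2^{1/2}\bar z_2\sim N(0,1+s^2)$, and $f$ is the centred vector of the differences $z_{1j}-sz_{2j'}$.

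With probability tending to one, all $|z_{1j}|\le(2L)^{1/2}$. The interval containing such a point $z$ has length at most $n^{-1+o(1)}e^{z^2/(2s^2)}$. Moreover,
$$E[e^{z_{1j}^2/s^2};|z_{1j}|\le(2L)^{1/2}]\le n^{(2/s^2-1)_++o(1)}.$$
Hence, with probability tending to one,
$$\|f\|_\infty\le n^{-1+1/s^2+o(1)},\qquad \|f\|^2\le n^{\max\{-1,\,2/s^2-2\}+o(1)}.$$

Take $m=\lambda^{1/2}Z'$, $u=\lambda^{1/2}f$ and $S=\emptyset$ in Lemma 5. Then $B=O_P(\lambda)$. Since $a'<1-s^{-2}<3/4$, there is $c'>0$ such that $B\|u\|_\infty^2=O_P(n^{-c'})$ and $B\|u\|^2=O_P(n^{1/2-c'})$.

The lemma shows that $X^\sigma$ is within $o(1)$ in total variation of a mixture of alternatives with $\Sigma=I_p$. For these, $\Delta/K^{1/2}$ is of exact order $n^{a'}$ in probability, and so exceeds $n^a$ with probability tending to one. Therefore $\mathrm{Power}_k(\varphi,n^a)\le\mathrm{Size}_k(\varphi)+o(1)$, uniformly in $\varphi$. ∎
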